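# LinkSaver: The Entanglement Cost of Link Selection and Fidelity Estimation in Quantum Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—How much entanglement must two nodes give up to find their best link and learn its fidelity? Benchmarking algorithms destroy every pair they examine, and so spend on the order of $L/\varepsilon^2$ pairs for $L$ links and accuracy $\varepsilon$. We determine the optimal cost over all protocols that use local operations and classical communication and may hand pairs back undisturbed. If every link has noise rate at most $R$, the cost at constant confidence is $\Theta(R\sqrt L/\varepsilon)$ pairs. In particular, the error of a fidelity estimate can decrease as the inverse of the number of pairs consumed, and no faster. For exact identification of the best link, we determine the cost of every instance up to logarithmic factors: it is $(\sum_i r_i^2/\Delta_i^2)^{1/2}$, where $r_i$ and $\Delta_i$ are the noise rate and the gap of link $i$. Our algorithm, LinkSaver, uses only the noisy pairs supplied by the links. Our lower bounds allow unlimited quantum memory, classical communication and borrowed pairs. They come from a polynomial method in which consumed pairs play the role of queries.**

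***Index Terms*—Quantum Networks, Link Selection, Fidelity Estimation, Entanglement Cost, Lower Bounds**

## I. Introduction

A quantum network supplies distant nodes with entangled pairs. Two nodes are often joined by several links of unknown quality, and they need to choose one and know its fidelity. Testing the links uses up the same resource that the network exists to deliver.

Liu, Li, Wang and Lui [1] posed this problem and treated it as best arm identification. Their algorithm LinkSelFiE combines network benchmarking [2] with elimination, and costs $\widetilde O(\sum_i\Delta_i^{-2})$, where $\Delta_i$ is the gap between link $i$ and the best link. For accuracy $\varepsilon$, the worst-case cost is $\widetilde O(L/\varepsilon^2)$. Classical bandit lower bounds [4] show that about this many pairs must be examined.

A pair can, however, be examined without being destroyed. Miguel-Ramiro, Riera-Sàbat and Dür [5], [6] move information about many pairs into a few auxiliary ones and keep the rest. They obtain exponential savings for verifying perfect pairs, and for estimating fidelity under a special decay noise. For depolarized pairs, to which twirling reduces every link, they report that their error-counting method did not beat direct measurement in testing a fidelity threshold [6]. To our knowledge, the least possible consumption has not been determined even for one link.

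We determine it, for one link and for many. Our contributions are as follows.

- We design LinkSaver, which finds an $\varepsilon$-optimal link and estimates its fidelity while consuming $O(R\sqrt L\,\varepsilon^{-1}\log\frac1\delta)$ noisy pairs. All other pairs are returned unchanged. A second version finds the best link at cost $\widetilde O(\sqrt H)$, where $H=\sum_{i\ge2}r_i^2/\Delta_i^2$, without knowing the gaps.
- We prove that every protocol consumes $\Omega(R\varepsilon^{-1}(\sqrt L+\log\frac1\delta))$ pairs for the first task. For the second task, it consumes at least $\sqrt H/12-3/2$ pairs on every instance. The bounds do not depend on how many pairs the protocol examines.
- We show that spreading a weak disturbance over many pairs does not help. For constant $R$, the bound $\Omega(\sqrt L/\varepsilon)$ also holds for the total number of pairs that are discarded or silently corrupted.

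Section II gives background and Section III defines the model. Section IV presents the algorithms and Section V the lower bounds. Section VI discusses related work, and Section VII concludes. All proofs are in the Appendix.

## II. Background

### A. Noisy Pairs and Their Labels

Call the nodes Alice and Bob. Let $\Phi_0$ be the projector onto $(|00\rangle+|11\rangle)/\sqrt2$. Put $\Phi_e=(\sigma_e\otimes I)\Phi_0(\sigma_e\otimes I)$, where $\sigma_0=I,\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices. Local twirling preserves fidelity and brings any pair to the form [9]

$$\rho(p)=p\,\Phi_0+(1-p)\frac I4=\sum_{e=0}^3\nu_p(e)\Phi_e,$$

where $\nu_p(0)=(1+3p)/4$ and $\nu_p(e)=(1-p)/4$ for $e\neq0$. Teleportation over $\rho(p)$ gives the depolarizing channel studied in [1], with average fidelity $(1+p)/2$. We call $1-p$ the *noise rate* and measure accuracy in terms of $p$.

Each pair can thus be regarded as a Bell state with a hidden *label* $e$. The label is the Pauli error that a qubit teleported over the pair would suffer.

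For a set $B$ of pairs, let $\chi_B=\pm1$ be the product of their $Z\otimes Z$ eigenvalues. We call $\chi_B$ a *parity*. If $B$ consists of $m$ independent copies of $\rho(p)$, then $\mathbb E\chi_B=p^m$.

### B. Standard Tools

We write LOCC for local operations and classical communication.

**Fact 1** (Distillation [8], [9])**.** *From $O(h+\log\frac1\eta)$ copies of $\rho(p)$, with $p\ge1/2$ unknown, an LOCC protocol produces $h$ pairs that all have label $0$ with probability at least $1-\eta$.*

Indeed, a fixed number of recurrence rounds raises every value $\nu_p(0)\ge5/8$ above $0.99$. Random hashing, decoded for at most 2% of nonzero labels, then has positive rate and exponentially small failure probability.

**Fact 2** (Expanders [10])**.** *There is a constant $d_0$ such that, for every power $n$ of $4$, some multigraph on $n$ vertices with degrees at most $d_0$ has Laplacian spectral gap at least $1$. Hence, if $\nabla_n$ is its signed edge–vertex incidence matrix, every $b\in\mathbb R^n$ whose entries sum to zero equals $\nabla_n^{\mathsf T}f$ for some $f$ with $\|f\|\le\|b\|$.*

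The gap is brought up to $1$ by repeating edges. For $n=1$ we use the graph with no edges.

**Fact 3** (Bernstein and Chebyshev [11])**.** *A trigonometric polynomial $q$ of degree at most $d$ satisfies $\|q''\|_\infty\le d^2\|q\|_\infty$. A real polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(|w|+\sqrt{w^2-1})^d$ at every real $w$ with $|w|\ge1$.*

## III. Model

### A. Problem Definition

Alice and Bob share links $\mathcal L=\{1,\dots,L\}$. On request, link $i$ delivers an independent copy of $\rho(p_i)$. We consider two tasks.

**Task 1 (Selection and estimation).** A number $R\le1/2$ is known, and $p\in[1-R,1]^L$. Given $0<\varepsilon\le R$, output a link $\hat\imath$ and a number $\hat p$ with

$$p_{\hat\imath}\ge\max_ip_i-\varepsilon,\qquad|\hat p-p_{\hat\imath}|\le\varepsilon .$$

For $L=1$ this is fidelity estimation.

**Task 2 (Exact selection).** A number $r_0>0$ is known, $L\ge2$, and $p\in[1/2,1-r_0)^L$ has a unique largest entry. Output its index. In the analysis we call the best link $1$ and put

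$$r_i=1-p_i,\qquad\Delta_i=p_1-p_i,\qquad\gamma_i=\frac{\Delta_i}{r_i},\qquad H=\sum_{i\ge2}\gamma_i^{-2}.$$

Since $0<\gamma_i<1$ for $i\ge2$, we have $H\ge L-1$.

**Motivating Example.** Alice and Bob can learn the parity of a block of about $1/R$ pairs by spending one perfect pair, and the block survives [6], [7]. The result is a coin whose mean changes by order $\varepsilon/R$ when $p$ changes by $\varepsilon$. Averaging such coins solves Task 1 with about $L(R/\varepsilon)^2$ pairs. This method pays for every coin, although only the largest average is wanted. LinkSaver examines the coins in superposition and pays the square root of this amount.

### B. Cost Formulation

A *protocol* adaptively requests pairs and applies arbitrary LOCC. Local operations and memory are noiseless. On halting, it outputs an answer and a set $C$ of *consumed* pairs, and it *returns* all other requested pairs. Its cost is $|C|$.

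A returned pair is *damaged* if a Bell measurement on it would give a label different from its original one. Let $D$ be the random set of damaged pairs. A run is *clean* if $D=\emptyset$. After a clean run, data teleported over the returned pairs suffers exactly the errors it would have suffered without the test.

For Task 1, let $\mathrm{Cost}^*(L,R,\varepsilon,\delta)$ be the least $k$ for which some protocol, on every instance and with probability at least $1-\delta$, has a clean run of cost at most $k$ with a correct answer. Throughout, $0<\delta\le1/6$.

The model includes network benchmarking, in which each bounce consumes two pairs and nothing is returned. It also follows the accounting of [5], [6], where auxiliary entanglement is paid for in noisy pairs.

## IV. Algorithms

### A. Algorithm Design

The main subroutine tests whether some link in a set exceeds a threshold. It has three ingredients.

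First, Alice and Bob keep a working register in the mirrored form $\sum_s\alpha_s|s\rangle|s\rangle$. If both apply $Z$ to their halves of a block of pairs selected by $s$, the term $s$ acquires the parity of that block as a phase. The pairs do not change. Parity queries in superposition are therefore free, and only Hadamard gates on the register consume entanglement.

Second, each link is represented by a chain of linear equations. The solution of the chain decays if the link is above the threshold, and the solution of the transposed chain decays if it is below. One quantum walk examines all chains together.

Third, averaging over blocks or links would ordinarily take a logarithmic number of Hadamard gates per step. We express these averages as flows on expanders, so each step costs $O(1)$ pairs.

Write $\mathtt{Test}(S,m,\theta,a,\eta)$ for the subroutine. It compares the numbers $p_i^m$, $i\in S$, with a threshold $\theta$, at resolution $a$ and with failure probability $\eta$. Algorithm 1 uses it to locate the best value, and then to find a link that nearly attains it.

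**Algorithm 1: LinkSaver**

**Input:** $\mathcal L,R,\varepsilon,\delta$

1. Set $m=\lfloor1/(2R)\rfloor$, $\varepsilon'=\varepsilon/(8R)$, $s_*=\lceil\log_{4/3}(1/\varepsilon')\rceil$ and $[\mathrm{lo},\mathrm{hi}]=[1/2,1]$.
2. For $s=1,\dots,s_*$:
   - Set $\theta=(\mathrm{lo}+\mathrm{hi})/2$ and $a=(\mathrm{hi}-\mathrm{lo})/4$.
   - If $\mathtt{Test}(\mathcal L,m,\theta,a,\delta2^{s-s_*-2})$ accepts, set $\mathrm{lo}=\theta-a$. Otherwise set $\mathrm{hi}=\theta+a$.
3. Set $S=\mathcal L$ and $t=\mathrm{lo}$.
4. For $j=1,2,\dots$, while $|S|>1$:
   - Choose $S'\subset S$ of size $\lceil|S|/2\rceil$, and set $a=(\varepsilon'/20)(4/5)^{j-1}$.
   - If $\mathtt{Test}(S',m,t-a,a,\delta2^{-j-1})$ accepts, set $S=S'$. Otherwise set $S=S\setminus S'$.
   - Decrease $t$ by $2a$.

**Output:** the remaining link and $\hat p=\mathrm{lo}^{1/m}$.

For Task 2 we use a weighted test, which charges each link according to its own distance from the threshold. We double the budget until a candidate passes a verification step. The details are in Appendix B.

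### B. Theoretical Analysis

**Lemma 1** (Threshold Tests)**.** *Suppose all $p_i\ge1/2$. Let $\emptyset\ne S\subseteq\mathcal L$, $m\ge1$, $\theta\in[1/8,1]$ and $a,\eta\in(0,1/2]$, and put $\mu_i=p_i^m$. There are two protocols, each of which is clean and obeys the following rules with probability at least $1-\eta$. Both accept if $\max_{i\in S}\mu_i\ge\theta+a$.*

*(a) $\mathtt{Test}$ rejects if $\max_{i\in S}\mu_i\le\theta-a$. It costs $O(\sqrt{|S|}\,a^{-1}\log\frac1\eta)$.*

*(b) $\mathtt{WeightedTest}$, defined for $|S|\le a^{-2}$, rejects if $\mu_i<\theta$ for all $i\in S$ and $\sum_{i\in S}(\theta-\mu_i)^{-2}\le a^{-2}$. It costs $O(a^{-1}\sqrt{\log(1/a)}\log\frac1\eta)$.*

*Each requests $O(|S|\,m\,a^{-2}\log(2|S|)\log\frac1\eta)$ pairs.*

The proof is in Appendix A. The resulting cost bounds are proved in Appendix B.

**Theorem 1** (Cost of LinkSaver)**.** *Each of the following holds with probability at least $1-\delta$.*

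*(a) Algorithm 1 solves Task 1 in a clean run of cost*

$$O\Big(\frac{R\sqrt L}{\varepsilon}\log\frac1\delta\Big).$$

*It requests $O(LR\,\varepsilon^{-2}\log(2L)\log\frac1\delta)$ pairs in total.*

*(b) The version in Appendix B solves Task 2 in a clean run of cost*

$$O\Big(\sqrt H\,\Lambda^{3/2}\log\frac\Lambda\delta\Big),\qquad\Lambda=\log_2(4H)+\log_2\log_2\frac4{r_0}.$$

**Remark 1** (Comparison with LinkSelFiE). Since $r_i\le1/2$, we have $\sqrt H\le\frac12(\sum_{i\ge2}\Delta_i^{-2})^{1/2}$. Up to logarithms, our cost is at most the square root of the bound in [1]. The factors $r_i$ give a further saving on high-fidelity links.

**Remark 2** (Pairs requested). A copy of $\rho(p)$ can be prepared from one Bernoulli($p$) sample. So for $R=1/2$, $L\ge2$ and small $\varepsilon,\delta$, every protocol must request $\Omega(L\varepsilon^{-2}\log\frac1\delta)$ pairs in expectation on some instance [4]. Algorithm 1 is within a factor $O(\log L)$ of this. It does not reduce the number of pairs generated, but it leaves almost all of them available for use.

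## V. Performance Limits

Sample lower bounds do not limit consumption, because a protocol may examine any number of pairs. Communication lower bounds do not apply directly either, because classical messages are free. We need a constraint that comes from the obligation to return the pairs.

Call a protocol *bounded* if its numbers of rounds and requests are bounded. For a polynomial $A$, let $\|A\|_1$ be the sum of the absolute values of its coefficients.

**Lemma 2** (Polynomial Method for Consumed Pairs)**.** *Fix a bounded protocol, a set $Y$ of answers, an integer $k\ge0$ and a point $p^\circ\in[1/2,1]^L$. For $x\in[-1,1]^L$, run the protocol on the instance*

$$p_i=p_i^\circ+(1-p_i^\circ)x_i .$$

*Let $A(x)$ be the probability of a clean run with cost at most $k$ and an answer in $Y$. Then $A$ is a polynomial and $\|A\|_1\le4^k$.*

The proof is in Appendix C. The degree of $A$ can be as large as the number of pairs examined. However, on $[-1/2,1/2]^L$, deleting all terms of degree above $2k+t$ changes $A$ by less than $2^{-t}$. A protocol that consumes $k$ pairs therefore behaves like a polynomial of degree $O(k)$ in the link fidelities.

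The next inequality limits how many small changes such a polynomial can detect. Let $\mathbf 1_i$ be the $i$th coordinate vector.

**Lemma 3** (Detection Inequality)**.** *Let $A$ be a real polynomial with $0\le A\le1$ on $[-1,1]^L$ and $A(0)\ge0.82$. Suppose $A(\xi_i\mathbf 1_i)\le1/6$ for each $i$ in a set $I$, where $0<\xi_i\le1$. Let $b\ge0$ be an integer such that either*

*(i) $\|A\|_1\le2^b$, or*

*(ii) all $\xi_i\le1/2$, and $|A|\le2^b$ on the complex unit polydisc.*

*Then $\big(\sum_{i\in I}\xi_i^{-2}\big)^{1/2}\le6(b+3)$.*

The proof, in Appendix D, averages $A$ over the measurement outcomes of rotated spins, with one spin of size about $1/\xi_i$ for each link. This handles unequal gaps with no logarithmic loss. The two lemmas give our main lower bound, proved in Appendix E.

**Theorem 2** (Lower Bounds for All Protocols)**.**

*(a) If $\varepsilon\le R/1000$, then*

$$\mathrm{Cost}^*(L,R,\varepsilon,\delta)=\Omega\Big(\frac R\varepsilon\Big(\sqrt L+\log\frac1\delta\Big)\Big).$$

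*(b) Suppose a protocol for Task 2 gives a wrong answer with probability at most $1/6$ on every instance. Fix any instance. If on this instance the protocol has a correct, clean run of cost at most $k$ with probability at least $5/6$, then*

$$k\ge\frac{\sqrt H}{12}-\frac32 .$$

*Both bounds remain true if the nodes also have an auxiliary link of perfect pairs, charged in the same way.*

**Corollary 1** (Optimal Cost)**.** *For $\varepsilon\le R/1000$,*

$$\mathrm{Cost}^*(L,R,\varepsilon,\tfrac16)=\Theta\Big(\frac{R\sqrt L}\varepsilon\Big),\qquad\mathrm{Cost}^*(1,R,\varepsilon,\delta)=\Theta\Big(\frac R\varepsilon\log\frac1\delta\Big).$$

A protocol might try to avoid these bounds by measuring many pairs weakly. It would then damage a few pairs without knowing which ones. Appendix F shows that this saves at most a factor $O(\log(2/R))$, however many pairs are involved.

**Theorem 3** (Silent Damage)**.** *Let $\varepsilon\le R/1000$. Suppose that on every instance of Task 1, with probability at least $5/6$, a protocol answers correctly and has $|C|+|D|\le k$. Then*

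$$k=\Omega\Big(\frac{R\sqrt L}{\varepsilon\log(2/R)}\Big).$$

## VI. Related Work

Link selection by benchmarking was introduced in [1] and extended to paths in [3]. These algorithms consume every pair they use. Choosing sequence lengths inversely proportional to the noise rate is a known way to obtain relative accuracy in benchmarking [26], and our block length follows that idea. Casapao *et al.* [25] estimate noise from the outcomes of distillation. Their approach suits pairs that will be distilled anyway, whereas we count every pair that is not returned.

The closest works are [5], [6], which count consumed pairs as we do, and the work of Lim, Hhan and Kwon [7]. The latter shows that perfect nondestructive discrimination of $K$ orthogonal maximally entangled states needs $\log_2K$ ebits, and it uses nondestructive parity measurements. That bound is logarithmic in the number of hypotheses. Our bounds grow polynomially in $L$ and $1/\varepsilon$, although the answer has only $O(\log(L/\varepsilon))$ bits. They show that the exponential saving for estimation under decay noise [5] cannot extend to depolarized pairs.

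Wang *et al.* [16] obtained a quadratic speedup for best arm identification given a coherent reward oracle. Distributed simulation of query algorithms goes back to Buhrman, Cleve and Wigderson [12], and Tang *et al.* [15] estimate correlations with $O(\varepsilon^{-1}\log N)$ qubits of communication. Once stored pairs are seen to provide a coherent oracle, these works suggest a square-root saving with logarithmic overhead. Chakraborty *et al.* [13] remove such overhead for symmetric functions, using a shared index register and the expander-based test of [14]. We borrow both ideas. Our witness analysis is in the style of span programs [17], our chains resemble the purifiers of [18], and our chain weights follow variable-time search [19].

The use of partial transposition to constrain LOCC follows Rains [20]. The polynomial method for queries is due to Beals *et al.* [21], building on Nisan and Szegedy [22]. Nayak and Wu [23] applied it to mean estimation, and Ben-David *et al.* [24] proved a tight bound for an OR of unequal total functions. Our contribution to this method is to connect it with consumed entanglement when classical communication is free (Lemma 2 and Theorem 3), and to give the spin symmetrization of Lemma 3.

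## VII. Conclusion

Selecting a link and estimating its fidelity consumes $\Theta(R\sqrt L/\varepsilon)$ pairs at constant confidence. Identifying the best link consumes $\widetilde\Theta(\sqrt H)$ pairs on every instance. Our algorithms need large, reliable local memories, and unlike network benchmarking they are not designed to tolerate faulty local devices. The lower bounds apply to less capable nodes as well. The exact joint dependence on $L$ and $\delta$, and the logarithmic factors for Task 2, remain open.

## Appendix

### A. Proof of Lemma 1

**Step 1: One pair per Hadamard gate.** A *parity circuit* starts in $|0\cdots0\rangle$, ends with a computational-basis measurement, and uses the following gates:

- known permutations of basis states and known diagonal unitaries;
- queries $|s\rangle\mapsto\chi_{B(s)}|s\rangle$, for known sets $B(s)$ of stored pairs;
- Hadamard gates.

We claim that a circuit with $h$ Hadamard gates can be run by LOCC with $h$ perfect pairs, leaving all stored labels unchanged.

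Fix the labels. Represent the circuit state $\sum_s\alpha_s|s\rangle$ by $\sum_s\alpha_s|s\rangle|s\rangle$, with one copy at each node. Both nodes apply a permutation, and Alice alone applies a diagonal unitary. For a query, each node applies $Z$ to its halves of $B(s)$, controlled on its copy of $s$. Bell states are eigenstates of $Z\otimes Z$, so this produces the phase $\chi_{B(s)}$ and leaves the stored state unchanged.

For a Hadamard gate, Bob measures his copy of the qubit in the $X$ basis, and Alice corrects the resulting sign. She applies the Hadamard gate to her qubit. She then applies a CNOT from it to her half of a perfect pair and measures that half. After the corresponding bit flip, Bob's half is the new mirror copy. This proves the claim.

**Step 2: A test for sparse matrices.** Let $q\ge d_0+2$ be a fixed power of two. Let $M$ be a real matrix with at most $q$ nonzero entries in each row and column, at known positions. Suppose each entry is a known number in $[-1,1]$ times a parity, where $\chi_\emptyset=1$. Let $\psi$ be a unit vector and $T$ a power of two.

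We construct a circuit that, given $\psi$, uses $O(T)$ Hadamard gates and satisfies

$$\sqrt{\Pr[\text{reject}]}\le\|\psi-v\|+T\|Mv\|\quad\text{for every }v,\tag{1}$$

$$\sqrt{\Pr[\text{accept}]}\le q\|y\|/T\quad\text{whenever }M^{\mathsf T}y=\psi.\tag{2}$$

Pad $M$ with zeros to a square matrix whose size is a power of two. By edge-coloring its bipartite support graph, write it as a sum of $q$ matrices with at most one nonzero entry per row and column. Every $c\in[-1,1]$ is the average of $e^{\pm\mathrm i\arccos c}$. Hence $M/q$ is the average of $2q$ unitaries, each a product of a permutation, a diagonal unitary and a query.

Select among these unitaries with $\log_2(2q)$ ancilla qubits, applying Hadamard gates to the ancillas before and after. This gives a unitary $U$ with $O(1)$ Hadamard gates whose block on the all-zero ancilla state is $M/q$. Let $\Pi$ project onto that ancilla state, and put

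$$V=(2\Pi-I)(I-2U^\dagger\Pi U).$$

Take an orthonormal eigenbasis of $M^{\mathsf T}M$, with eigenvalues written as $q^2\sin^2\phi$, $\phi\in[0,\pi/2]$. By Jordan's lemma for two projections, these vectors lie in mutually orthogonal $V$-invariant subspaces, on which $V$ has eigenvalues $e^{\pm2\mathrm i\phi}$.

Prepare a uniform superposition over $t\in\{0,\dots,T-1\}$, apply $V^t$, undo the preparation, and accept if the counter is zero. Only the two diagonal reflections in $V$ need to be controlled, so this takes $O(T)$ Hadamard gates. The acceptance probability is $\langle\psi,F\psi\rangle$, where $F$ has the chosen eigenvectors and eigenvalues

$$F(\phi)=\frac{\sin^2(T\phi)}{T^2\sin^2\phi}\in[0,1],\qquad F(0)=1 .$$

The bound $F(\phi)\le(T\sin\phi)^{-2}$ gives $\|F^{1/2}M^{\mathsf T}\|\le q/T$, which proves (2). Also $1-F(\phi)\le T^2\phi^2/3\le T^2\sin^2\phi$, so $\|(I-F)^{1/2}v\|\le T\|Mv\|$. The triangle inequality now proves (1).

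**Step 3: The matrix.** From each link $i\in S$, request $n$ blocks of $m$ pairs, where $n=O(a^{-2}\log(2|S|))$ is a power of $4$. Let $Z_i$ be the diagonal $n\times n$ matrix of block parities. Let $u\in\mathbb R^n$ be the uniform unit vector, and put $\hat\mu_i=u^{\mathsf T}Z_iu$. By Hoeffding's inequality, we can choose $n$ so that with probability at least $0.99$,

$$|\hat\mu_i-\mu_i|\le a/2\quad\text{for all }i\in S.\tag{3}$$

Pad $S$ to $\ell<4|S|$ indices, with $\ell$ a power of $4$, by adding dummy links with $Z_i=0$ and $\hat\mu_i=0$. For every index, $(Z_i-\hat\mu_i)u$ is orthogonal to $u$ and has norm at most $1$. Fact 2 therefore gives vectors $c_i$ with

$$\nabla_n^{\mathsf T}c_i=(Z_i-\hat\mu_i)u,\qquad\|c_i\|\le1.\tag{4}$$

Put $w_j=1$ for $\mathtt{Test}$ and $w_j=j^{-1/2}$ for $\mathtt{WeightedTest}$. Define

$$\beta_j=\frac{w_{j+1}}{w_j},\qquad P=\sum_{j\ge1}w_j^2(1-a/2)^{j-1},\qquad\kappa^{-2}=100(1+2P).$$

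Then $\kappa^{-2}=O(1/a)$ in the first case, and $\kappa^{-2}=O(\log(1/a))$ in the second.

Let $J$ be a chain length, fixed below. For $i\le\ell$ and $j\le J$, the matrix $M$ has input variables $s_i,x_{i,j}\in\mathbb R^n$ and edge vectors $f_{i,j}$ of the $n$-vertex expander. It also has a variable $g$, which assigns a vector in $\mathbb R^n$ to each edge of the $\ell$-vertex expander. With $x_{i,J+1}=0$, the outputs of $M$ are

$$\begin{aligned}
\mathrm{I}_i&:\quad \frac\kappa{\sqrt\ell}\,s_i+(\nabla_\ell^{\mathsf T}g)_i-x_{i,1},\\
\mathrm{II}_{i,j}&:\quad\theta\beta_jx_{i,j}-Z_ix_{i,j+1}+\nabla_n^{\mathsf T}f_{i,j},\\
\mathrm{III}_{i,j}&:\quad\nabla_nx_{i,j}.
\end{aligned}$$

This matrix satisfies the assumptions of Step 2 for every $J$. Let $\psi$ have $s_i=u/\sqrt\ell$ for all $i$, and all other variables zero. Preparing it takes $\log_2(\ell n)$ Hadamard gates.

**Step 4: Rejection.** Assume (3) and the relevant rejection condition. For a real link put $d_i=\theta-\mu_i\ge a$. Since $\mu_i\ge0$, we have $|\hat\mu_i|/\theta\le1-d_i/2$. With $0^0=1$, define

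$$\zeta_{i,j}=\frac{(\hat\mu_i/\theta)^{j-1}}{\kappa\theta w_{j+1}}.$$

These numbers satisfy $\theta\beta_1\zeta_{i,1}=1/\kappa$, and $\theta\beta_j\zeta_{i,j}=\hat\mu_i\zeta_{i,j-1}$ for $j\ge2$.

Let $y$ equal $u/\kappa$ on $\mathrm I_i$ and $\zeta_{i,j}u$ on $\mathrm{II}_{i,j}$. Let it equal $0$ on $\mathrm{III}_{i,1}$ and $\zeta_{i,j-1}c_i$ on $\mathrm{III}_{i,j}$ for $j\ge2$.

The $s_i$ component of $M^{\mathsf T}y$ is $u/\sqrt\ell$. The $f$ and $g$ components vanish, because incidence matrices annihilate constant vectors. The $x$ components vanish by (4) and the identities for $\zeta$. Thus $M^{\mathsf T}y=\psi$, and

$$\|y\|^2\le\kappa^{-2}\Big(\ell+128\sum_i\sum_{j\ge1}w_{j+1}^{-2}\,|\hat\mu_i/\theta|^{2(j-1)}\Big).$$

For a dummy link, the inner sum is at most $2$. For a real link, it is at most $2/d_i$ in $\mathtt{Test}$ and at most $8/d_i^2$ in $\mathtt{WeightedTest}$. Hence, respectively,

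$$\|y\|=O\big(\sqrt{|S|}/a\big)\qquad\text{and}\qquad\|y\|=O\big(a^{-1}\sqrt{\log(1/a)}\big).$$

The constants are absolute and do not depend on $J$. Choose $T$ of the same order, large enough that (2) gives $\Pr[\text{accept}]\le0.01$. Then choose $J$ so that $T(1-a/2)^{J-1}\le0.1$.

**Step 5: Acceptance.** Assume (3), and suppose $\mu_{i_*}\ge\theta+a$. Then $\theta/\hat\mu_{i_*}\le1-a/2$. Put $\tau_j=\kappa w_j(\theta/\hat\mu_{i_*})^{j-1}$, so that $\theta\beta_j\tau_j=\hat\mu_{i_*}\tau_{j+1}$.

Let $v$ agree with $\psi$ on the variables $s_i$. Set $x_{i_*,j}=\tau_ju$ for $j\le J$, and $f_{i_*,j}=\tau_{j+1}c_{i_*}$ for $j<J$. By Fact 2, choose $g$ with $\|g\|\le\kappa$ and

$$(\nabla_\ell^{\mathsf T}g)_i=\kappa\big(\mathbb 1\{i=i_*\}-1/\ell\big)u.$$

Set all other variables to zero.

Every output of $Mv$ vanishes except $\mathrm{II}_{i_*,J}$, whose norm is at most $(1-a/2)^{J-1}$. Also $\|v-\psi\|^2\le\kappa^2(1+2P)=0.01$. By (1), $\Pr[\text{reject}]\le0.04$.

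**Step 6: Total cost.** One run errs with probability at most $0.05$. It uses $O(T)$ Hadamard gates, since $\log_2(\ell n)=O(T)$ in both cases. Take the majority of $O(\log\frac1\eta)$ runs on fresh blocks, so that the error is at most $\eta/2$.

Obtain all the perfect pairs beforehand from any one link, using Fact 1 with failure probability $\eta/2$. Only the pairs spent in this distillation are consumed. If it succeeds, Step 1 shows that the run is clean. This gives the stated costs and request counts. ∎

### B. Proof of Theorem 1

**Part (a).** Bernoulli's inequality gives $\mu_i=p_i^m\ge1-mR\ge1/2$. Wherever $p^m\ge1/2$, the derivative of $p^m$ is at least $m/2\ge1/(8R)$. Accuracy $\varepsilon'$ for values of $\mu$ in $[1/2,1]$ therefore gives accuracy $\varepsilon$ for $p$.

The failure probabilities of the tests sum to at most $\delta$. Suppose none fails.

In line 2, acceptance implies $\max_i\mu_i>\theta-a$, and rejection implies $\max_i\mu_i<\theta+a$. So $[\mathrm{lo},\mathrm{hi}]$ always contains $\max_i\mu_i$. Its final length is at most $\varepsilon'/2$.

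Line 4 maintains $\max_{i\in S}\mu_i\ge t$. Acceptance implies that $S'$ contains a value above $t-2a$. Rejection implies that all values in $S'$ are below $t$, so $S\setminus S'$ contains a value at least $t$. The total decrease of $t$ is at most $\varepsilon'/2$. Hence

$$\mathrm{lo}-\varepsilon'/2\le\mu_{\hat\imath}\le\max_i\mu_i\le\mathrm{lo}+\varepsilon'/2,$$

which proves correctness. All thresholds used lie in $[1/8,1]$.

In line 2 we have $a\ge(\varepsilon'/8)(4/3)^{s_*-s}$, and in line 4 we have $|S'|\le2L/2^j$. By Lemma 1, the cost is at most a constant times

$$\frac{\sqrt L}{\varepsilon'}\sum_{j\ge0}\Big[\Big(\frac34\Big)^j+\Big(\frac5{4\sqrt2}\Big)^j\Big]\Big(j+\log\frac1\delta\Big)=O\Big(\frac{\sqrt L}{\varepsilon'}\log\frac1\delta\Big).$$

The number of requests is bounded in the same way, with prefactor $Lm\,\varepsilon'^{-2}\log(2L)$ and ratios $9/16$ and $25/32$.

**Part (b).** Give link $i$ the score $\lambda_i=-\ln(-\ln p_i)$, and put $W=\lceil\ln(1/r_0)\rceil$. Then $0.36<\lambda_i<W$. Since $-\ln(1-r)/r$ increases with $r$,

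$$\lambda_1-\lambda_i\ge\ln(r_i/r_1)\ge\gamma_i.\tag{5}$$

For $t\ge0$, put $m=\lceil e^t\rceil$, $c=me^{-t}\in[1,2]$ and $\theta=e^{-c}\ge1/8$. Then $\mu_i=\exp(-ce^{-(\lambda_i-t)})$. The increasing function $x\mapsto\exp(-ce^{-x})$ has derivative at least $2e\cdot e^{-2e}>1/50$ on $[-1,1]$. So $\mu_i-\theta$ has the sign of $\lambda_i-t$, and its absolute value is at least $\min\{1,|\lambda_i-t|\}/50$.

For $K\ge\sqrt L$, let $\mathtt T_K(S,t)$ be $\mathtt{WeightedTest}$ with these $m,\theta$ and with $a=1/(50K)$. It obeys two rules:

- It accepts if some $i\in S$ has $\lambda_i\ge t+1/K$.
- It rejects if all $i\in S$ have $\lambda_i<t$ and $\sum_{i\in S}\min\{1,t-\lambda_i\}^{-2}\le K^2$.

In phase $s=1,2,\dots$, the algorithm sets $K=2^s\lceil\sqrt L\rceil$ and does the following.

1. Bisect the grid $\{0,1/K,\dots,W\}$, starting from $\mathrm{lo}=0$ and $\mathrm{hi}=W$. Move $\mathrm{lo}$ to a middle grid point if $\mathtt T_K(\mathcal L,\cdot)$ accepts there, and move $\mathrm{hi}$ there otherwise. When $\mathrm{hi}=\mathrm{lo}+1/K$, set $t=\max\{0,\mathrm{lo}-5/K\}$.
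2. Starting from $\mathcal L$, repeatedly halve the candidate set. Keep the tested half $S'$ if $\mathtt T_K(S',t)$ accepts, and keep the other half otherwise. Let $i_*$ be the last candidate.
3. Output $i_*$ if $\mathtt T_K(\{i_*\},t+2/K)$ accepts and $\mathtt T_K(\mathcal L\setminus\{i_*\},t)$ rejects. Otherwise start the next phase.

A phase has at most $N_s=\lceil\log_2(WK)\rceil+\lceil\log_2L\rceil+2$ tests. Give each the failure probability $\delta/(2s^2N_s)$. With probability at least $1-\delta$ no test ever fails, and we assume this.

Any output is correct, because the two outcomes in step 3 imply $\lambda_{i_*}>t+1/K>\lambda_i$ for all $i\ne i_*$.

Now consider a phase with $K\ge20\sqrt H$. At any threshold of at least $\lambda_1+2/K$, the sum in the rejection rule is at most $K^2/4+H\le K^2$, by (5). Bisection therefore maintains $\mathrm{lo}<\lambda_1+2/K$ and $\lambda_1<\mathrm{hi}+1/K$. At its end, $|\lambda_1-\mathrm{lo}|<2/K$. Since $7/K<0.36$, we get $t=\mathrm{lo}-5/K$, and so

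$$t+3/K<\lambda_1<t+7/K.$$

For $i\ge2$, it follows that $t-\lambda_i\ge\gamma_i-7/K\ge\gamma_i/2$. As $4H\le K^2$, the test $\mathtt T_K(S,t)$ accepts exactly when $1\in S$. Step 2 thus finds link $1$, and step 3 outputs it.

The last phase has $K=O(\sqrt H)$. Each phase up to it has $O(\Lambda)$ tests, each costing $O(K\sqrt\Lambda\log(\Lambda/\delta))$. Summing over the doubling values of $K$ proves the bound. ∎

### C. Proof of Lemma 2

We derive a more general formula, which is also used in Appendix F.

Supply in advance all $N$ pairs that the bounded protocol could request, and regard the unrequested ones as returned. The protocol is then an instrument $\{\mathcal N_{o,C}\}$, indexed by the answer $o$ and the consumed set $C$. The output of $\mathcal N_{o,C}$ consists of the pairs outside $C$. Since the protocol is LOCC, these maps have Kraus operators of product form $K_A\otimes K_B$.

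Assign a variable $z_i$ to link $i$. For a pair $j$, write $z_{(j)}$ for the variable of its link. Define

$$G(p,z)=\mathbb E_p\Big[\mathbb 1\{o\in Y,\ |C|\le k\}\prod_{j\in D}z_{(j)}\Big].$$

The probability in the lemma is $G(p,0)$. For a string $e$ of labels, write $\nu_p(e)$ and $\Phi_e$ for the corresponding products. Then

$$G(p,z)=\sum_{o\in Y,\,|C|\le k}\ \sum_e\nu_p(e)\,\mathrm{Tr}\Big[\mathcal N_{o,C}(\Phi_e)\bigotimes_{j\notin C}\big((1-z_{(j)})\Phi_{e_j}+z_{(j)}I\big)\Big].\tag{6}$$

This is a polynomial in $p$ and $z$.

Let $\Gamma$ denote transposition on Bob's side. The maps $\mathcal N^\Gamma_{o,C}=\Gamma\circ\mathcal N_{o,C}\circ\Gamma$ have Kraus operators $K_A\otimes\overline{K_B}$, and together they preserve the trace. They therefore form another instrument.

Let $\Psi_0$ be the singlet projector, and put $\Psi_\alpha=(\sigma_\alpha\otimes I)\Psi_0(\sigma_\alpha\otimes I)$. These are the four Bell projectors in a different order. For each string $\alpha\in\{0,1,2,3\}^N$, the numbers

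$$Q(o,C,\beta\mid\alpha)=\mathrm{Tr}\big[\Psi_\beta\,\mathcal N^\Gamma_{o,C}(\Psi_\alpha)\big]$$

form a probability distribution over $(o,C,\beta)$, where $\beta$ is a string indexed by the pairs outside $C$. This distribution does not depend on $p$ or $z$.

For one pair, $\Phi_0^\Gamma$ is half the swap operator. Hence

$$\Phi_e^\Gamma=\tfrac12I-\Psi_e=\tfrac12\sum_\alpha s(\alpha,e)\Psi_\alpha,\qquad s(\alpha,e)=1-2\cdot\mathbb 1\{\alpha=e\}.$$

Apply the identity $\mathrm{Tr}[\mathcal N(X)X']=\mathrm{Tr}[\mathcal N^\Gamma(X^\Gamma)X'^{\,\Gamma}]$ in (6), and sum over $e$ one pair at a time. This gives

$$G(p,z)=\sum_\alpha\ \sum_{o\in Y,\,|C|\le k,\,\beta}Q(o,C,\beta\mid\alpha)\prod_{j\in C}\omega_j(\alpha_j)\prod_{j\notin C}\omega_j(\alpha_j,\beta_j),\tag{7}$$

where, for a pair with parameters $p$ and $z$,

$$\omega(\alpha)=\frac12\sum_e\nu_p(e)s(\alpha,e),\qquad\omega(\alpha,\beta)=\frac{1-z}4\sum_e\nu_p(e)s(\alpha,e)s(\beta,e)+z\,\omega(\alpha).$$

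The first sum is $1-2\nu_p(\alpha)$. So $4\omega(0)=1-3p$, and $4\omega(\alpha)=1+p$ for $\alpha\ne0$. The second sum is $1$ if $\alpha=\beta$, and $1-2\nu_p(\alpha)-2\nu_p(\beta)$ otherwise. We obtain the following values.

| Case | $4\,\omega(\alpha,\beta)$ |
|---|---|
| $\alpha=\beta=0$ | $1-3zp$ |
| $\alpha=\beta\ne0$ | $1+zp$ |
| $\alpha=0$, $\beta\ne0$ | $-p+z-2zp$ |
| $\alpha\ne0$, $\beta=0$ | $-p+z+2zp$ |
| $\alpha,\beta$ nonzero and distinct | $p+z$ |

Now set $z=0$. Each returned pair contributes $1/4$ or $\pm p/4$ to (7), with coefficient norm $1/4$. Each consumed pair contributes a polynomial of coefficient norm at most $1$. The norm is submultiplicative, $Q$ is a probability distribution, and there are $4^N$ strings $\alpha$. Therefore

$$\|G(\cdot,0)\|_1\le4^N\cdot4^{-(N-k)}=4^k.$$

The polynomial $p_i^\circ+(1-p_i^\circ)x_i$ has norm $1$, so substituting it for $p_i$ cannot increase the norm. Substituting $p=1$ for an auxiliary perfect link cannot increase it either. ∎

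### D. Proof of Lemma 3

For a real angle $\phi$, we define independent random variables $X_i\in[-1,1]$ and study

$$q(\phi)=\mathbb E\,A(X_1,\dots,X_L)\in[0,1].$$

For $i\notin I$, let $X_i=0$. For $i\in I$ with $\xi_i>1/2$, let $X_i=\xi_i$ with probability $\frac14\sin^2\phi$, and let $X_i=0$ otherwise.

For $i\in I$ with $\xi_i\le1/2$, put $j=\lfloor1/(2\xi_i)\rfloor\ge1$. Let $J_x,J_y,J_z$ be the spin-$j$ angular momentum matrices, with $J_z|m\rangle=m|m\rangle$ for $m=-j,\dots,j$. Set

$$\Pr[X_i=\xi_im]=|\langle m|e^{-\mathrm i\phi J_y}|0\rangle|^2 .$$

Then $|X_i|\le1/2$. Moreover,

$$\mathbb EX_i^n=\xi_i^n\,\langle0|(J_z\cos\phi-J_x\sin\phi)^n|0\rangle$$

is a trigonometric polynomial of degree at most $n$.

**Lower bound on the curvature.** At $\phi=0$ all $X_i$ vanish. Up to $o(\phi^2)$, the difference $q(0)-q(\phi)$ is the sum of the contributions of the individual coordinates.

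For a spin coordinate, $J_y|0\rangle$ has only two nonzero components. They are at $m=\pm1$, and each has modulus $\sqrt{j(j+1)}/2$. So each of $X_i=\pm\xi_i$ has probability $j(j+1)\phi^2/4+o(\phi^2)$, and all other nonzero values have probability $o(\phi^2)$. The contribution is

$$\frac{j(j+1)}4\phi^2\big(2A(0)-A(\xi_i\mathbf 1_i)-A(-\xi_i\mathbf 1_i)\big)\ge\frac{\phi^2}{72\,\xi_i^2}.$$

Here we used $j(j+1)\ge1/(8\xi_i^2)$ and $1.64-1/6-1\ge4/9$.

A coordinate with $\xi_i>1/2$ contributes $\frac14\phi^2(A(0)-A(\xi_i\mathbf 1_i))$, which is also at least $\phi^2/(72\xi_i^2)$. Hence

$$-q''(0)\ge\frac1{36}\sum_{i\in I}\xi_i^{-2}.\tag{8}$$

**Upper bound on the curvature.** We claim that $q$ is a finite sum $\sum_nq_n$ of trigonometric polynomials with

$$\deg q_n\le n,\qquad\|q_n\|_\infty\le2^{b-n}.\tag{9}$$

In case (i), consider one monomial of $A$. A spin coordinate raised to the power $n$ has an expectation of degree at most $n$ and size at most $2^{-n}$. A positive power of a coordinate with $\xi_i>1/2$ has an expectation of degree $2$ and size at most $2^{-2}$. By independence, the expectation of the monomial has degree at most $n$ and size at most $2^{-n}$ for some $n$. Grouping the monomials by this $n$ proves (9).

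In case (ii), Cauchy's estimate bounds the homogeneous part of $A$ of degree $n$ by $2^b$ on the unit polydisc. That part is thus bounded by $2^{b-n}$ on $[-1/2,1/2]^L$. Taking $q_n$ to be its expectation proves (9).

Put $d=b+2$. The terms with $n>d$ sum to at most $1/4$ in absolute value, so $\|\sum_{n\le d}q_n-\frac12\|_\infty\le3/4$. Apply Bernstein's inequality to this function and to each remaining term:

$$|q''(0)|\le\frac34d^2+\sum_{n>d}n^22^{b-n}=\frac34d^2+\frac{d^2+4d+6}4\le(d+1)^2 .$$

Together with (8), this proves the lemma. ∎

### E. Proof of Theorem 2

In each argument below, the event defining $A$ has probability at least $5/6$ at $p^\circ$. Abort the protocol after a sufficiently large number of rounds and requests, with an answer outside $Y$. This leaves $A(0)\ge0.82$ and cannot increase $A$ anywhere. We may therefore apply Lemma 2, whose proof also covers an auxiliary perfect link.

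**Part (a), dependence on $L$.** Take $p_i^\circ=1-R$ for all $i$. Let $Y$ consist of the answers with $\hat p\le1-R+\varepsilon$. Every correct answer at $p^\circ$ is in $Y$.

Put $\xi=3\varepsilon/R$. At $x=\xi\mathbf 1_i$, a correct answer must name link $i$ and have $\hat p\ge1-R+2\varepsilon$. So $A(\xi\mathbf 1_i)\le1/6$. Lemma 3(i) with $b=2k$ gives

$$k\ge\frac{R\sqrt L}{36\,\varepsilon}-\frac32=\Omega\Big(\frac{R\sqrt L}{\varepsilon}\Big).$$

**Part (a), dependence on $\delta$.** Take $p_1^\circ=1-R/2$, fix all other links at $1-R$, and regard $A$ as a polynomial in $x=x_1$. For every $x\in[-1,1]$, a correct answer has $|\hat p-p_1|\le2\varepsilon$.

Let $Y$ consist of the answers with $|\hat p-p_1^\circ|\le2\varepsilon$, and put $\xi=10\varepsilon/R$. Then $A(x)\le\delta$ for $\xi\le|x|\le1$.

Truncate $A$ at degree $d=2k+\lceil\log_2(1/\delta)\rceil$. By Lemma 2, this changes it by at most $\delta$ on $[-1/2,1/2]$. Write the even part of the truncation as $E(x^2)$. Then $\deg E\le d/2$, $E(0)\ge0.82$, and $|E|\le2\delta$ on $[\xi^2,1/4]$. Rescaling this interval to $[-1,1]$ and using Fact 3 gives

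$$0.82\le2\delta\Big(\frac{1+2\xi}{1-2\xi}\Big)^{d/2}\le2\delta\,e^{3\xi d}.$$

For $\delta\le1/6$ we have $\ln(0.41/\delta)\ge\frac12\ln(1/\delta)$. Hence $d\ge\frac R{60\varepsilon}\ln\frac1\delta$. Since $R/\varepsilon\ge1000$, subtracting $\lceil\log_2(1/\delta)\rceil$ leaves $k=\Omega(\frac R\varepsilon\log\frac1\delta)$.

**Part (b).** Let $p^\circ$ be the given instance, and let $Y=\{1\}$. For each $i\ge2$, choose $\xi_i$ slightly above $\gamma_i$. At $x=\xi_i\mathbf 1_i$, link $i$ has a parameter slightly above $p_1^\circ$ and still below $1-r_0$. This is a valid instance on which the answer $1$ is wrong, so $A(\xi_i\mathbf 1_i)\le1/6$.

Apply Lemma 3(i) and let $\xi_i\downarrow\gamma_i$. We obtain $\sqrt H\le6(2k+3)$. ∎

### F. Proof of Theorem 3

Use $p^\circ$ and $Y$ from the first argument of Appendix E, and truncate the protocol as there. For complex vectors with $\|x\|_\infty,\|y\|_\infty\le1/2$, define

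$$\widetilde G(x,y)=G(p,z),\qquad p_i=1-R+Rx_i,\qquad z_i=\frac{Ry_i}{24\,p_i}.$$

Here $1/4\le|p_i|\le1-R/2$ and $|z_i|\le R/12$. So $\widetilde G$ is holomorphic near this closed polydisc, and

$$|p_i|+6|z_i|\le1.\tag{10}$$

**When $x$ is real.** The $p_i$ describe physical links and $|z_i|\le1$. The definition of $G$ as an expectation gives $|\widetilde G|\le1$.

**When $y$ is real.** For each pair, $zp$ is real and $|zp|\le1/96$. By the table in Appendix C, the numbers $\pi(\alpha)=\omega(\alpha,\alpha)$ form a probability distribution, and each is at least $1/8$. For $\beta\ne\alpha$, the table and (10) give

$$4|\omega(\alpha,\beta)|\le|p|+3|z|\le1-3|z|\le4\pi(\alpha).$$

Also $|\omega(\alpha)|\le1\le8\pi(\alpha)$. Formula (7) now gives $|\widetilde G|\le8^k\sum_\alpha\prod_j\pi_j(\alpha_j)=8^k$.

**When both are complex.** We interpolate between these bounds, as in Bernstein's theorem on separately analytic functions. Let $\|x\|_\infty,\|y\|_\infty\le1/8$, and put $h=\tan(\pi/8)$. On the strip $0\le\operatorname{Im}\zeta\le\pi/2$, define

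$$x(\zeta)=\operatorname{Re}x+\frac{\tanh(\zeta/2)}h\operatorname{Im}x,\qquad y(\zeta)=\operatorname{Re}y+\frac{\tanh(\mathrm i\pi/4-\zeta/2)}h\operatorname{Im}y.$$

Both hyperbolic tangents have modulus at most $1$ on the strip. All coordinates therefore have modulus at most $(1+1/h)/8<1/2$.

On the lower boundary $x(\zeta)$ is real, and on the upper boundary $y(\zeta)$ is real. At $\zeta=\mathrm i\pi/4$ we recover $(x,y)$. Hadamard's three-lines theorem, applied to the bounded function $\widetilde G(x(\zeta),y(\zeta))$, gives

$$|\widetilde G(x,y)|\le8^{k/2}\le3^k.\tag{11}$$

**Counting damaged pairs.** Give all links the same value $z$, with $|z|\le R/192$. The corresponding $y_i=24zp_i/R$ have modulus at most $1/8$, so (11) applies whenever $\|x\|_\infty\le1/8$.

Write $G=\sum_nA_n(x)z^n$. For real $x$, the polynomial $A_n(x)$ is the probability that $o\in Y$, $|C|\le k$ and $|D|=n$. By Cauchy's estimate, $|A_n(x)|\le3^k(192/R)^n$ for all complex $x$ with $\|x\|_\infty\le1/8$.

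Put $A(x)=\sum_{n\le k}A_n(x/8)$. This polynomial takes values in $[0,1]$ on $[-1,1]^L$, and it is bounded by $2(576/R)^k$ on the unit polydisc. As in Appendix E, $A(0)\ge0.82$ and $A(\xi\mathbf 1_i)\le1/6$ for every $i$, now with $\xi=24\varepsilon/R\le1/2$.

Lemma 3(ii), with $b=\lceil1+k\log_2(576/R)\rceil$, yields

$$k\log_2\frac{576}R\ge\frac{R\sqrt L}{144\,\varepsilon}-5 .$$

Since $R/\varepsilon\ge1000$, the right side is $\Omega(R\sqrt L/\varepsilon)$. ∎
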